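# How far initialisation can extend the algebraic Stiefel logarithm for the Euclidean metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mataigne, Zimmermann and Miolane extended the matrix-algebraic algorithm for the Riemannian logarithm on $\mathrm{St}(n,p)$, $n\ge2p$, to the $\beta$-metrics. For the Euclidean metric they measured a probabilistic radius of convergence of about $0.4$ times the Frobenius diameter, and they suggested enlarging it by a better initialisation. We prove limits on this program. For $\beta\ge1$, the algorithm has no solution to converge to unless the numerical range of $U^T\widetilde U$ lies in an explicit half-plane. Consequently, if $\beta\ge1$ and $n/p$ tends to a limit in $[2,5/2)$, or if $\beta\ge0.93$ and $n=2p$, it fails on all but a fraction $e^{-\Omega(p^2)}$ of pairs as $p\to\infty$, whatever the initialisation and the update rule. For the Euclidean metric and Gaussian sampling on $\mathrm{St}(2p,p)$, the radius is asymptotically at most $0.64$. For the Euclidean metric with $p\ge2$ fixed, $n\to\infty$ and pairs drawn uniformly at a given distance, we find the exact radius of stable convergence of the forward and backward iterations, and an initialisation that attains it.

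## 1. Introduction

Statistics and interpolation on the Stiefel manifold require geodesics between given points $U,\widetilde U\in\mathrm{St}(n,p)$. For the canonical metric, these geodesics have no closed form in general [15], and an efficient way to compute them is the algebraic algorithm of [14, 17, 18]. Mataigne, Zimmermann and Miolane [11] extended it to the family of metrics of [9], which contains the Euclidean metric.

Their convergence theorem is local. To describe large problems, they introduced a *probabilistic radius of convergence*: the largest distance $\|U-\widetilde U\|_F$ at which random inputs are solved with probability $0.99$. For the Euclidean metric on $\mathrm{St}(2p,p)$ they estimated it at $0.4\cdot2\sqrt p$, whereas two independent uniform points lie at distance close to $0.707\cdot2\sqrt p$. Their conclusion lists a more robust initialisation as future work. We show that the possible gain depends on the shape of the matrices.

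**Original contribution.** All results assume $n\ge2p$.

1. For $\beta\ge1$, we give a necessary condition for the algorithm to have a solution. It involves one eigenvalue of a Hermitian matrix formed from the input (Theorem 4.1).
2. As $p\to\infty$ with $n/p$ tending to a limit below $5/2$, uniformly random pairs violate this condition with probability $1-e^{-\Omega(p^2)}$. The residual then stays above a positive constant at *every* state of the algorithm. For $n=2p$ this extends to all $\beta\ge0.93$ (Theorem 5.1).
3. For the Euclidean metric on $\mathrm{St}(2p,p)$ with Gaussian sampling, no initialisation gives an asymptotic radius above $0.64\cdot 2\sqrt p$ (Theorem 5.2).
4. For the Euclidean metric with $p\ge2$ fixed, $n\to\infty$ and uniform sampling at a given distance, the best radius of stable convergence of the iteration recommended in [11] is approximately $0.797\cdot2\sqrt p$. We obtain it exactly, together with the radii of the other variants (Theorem 6.1).

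The constants $5/2$, $0.93$ and $0.64$ are not claimed to be optimal.

**Organization.** Sections 2 and 3 recall the algorithm and earlier work. Section 4 proves the obstruction, and Section 5 applies it to random pairs. Section 6 treats tall matrices. The scalar estimates are gathered in the appendices.

**Notations.** $\mathrm{Skew}(p)$ is the set of real skew-symmetric matrices, and $\log$ is the principal matrix logarithm. We write $E:=I_{2p\times p}$ for the first $p$ columns of $I_{2p}$, $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the norm of a complex vector, and $t_+:=\max(t,0)$. Scalars added to matrices stand for multiples of the identity.

## 2. Background on the Stiefel manifold

### 2.1. Metrics and geodesics

Let $\mathrm{St}(n,p)=\{U\in\mathbb R^{n\times p}: U^TU=I_p\}$. Write a tangent vector at $U$ as $\Delta=UA+QB$, where $A\in\mathrm{Skew}(p)$, $B\in\mathbb R^{p\times p}$, $Q\in\mathrm{St}(n,p)$ and $Q^TU=0$. The $\beta$-metric is $\|\Delta\|_\beta^2=\beta\|A\|_F^2+\|B\|_F^2$. It is canonical for $\beta=\frac12$ and Euclidean for $\beta=1$. By [18],
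$$\mathrm{Exp}_{\beta,U}(\Delta)=[U\ Q]\exp\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix}E\,e^{(1-2\beta)A}.$$

### 2.2. The algebraic algorithm

Given $U,\widetilde U$, write $\widetilde U=UM+QN$, so that $M=U^T\widetilde U$. A *state* is a pair $(V,\widehat A)\in\mathrm{SO}(2p)\times\mathrm{Skew}(p)$ such that $VE=\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ and
$$X=\begin{bmatrix}2\beta A&-B^T\\B&C\end{bmatrix}:=\log\left(V\begin{bmatrix}e^{(2\beta-1)\widehat A}&0\\0&I_p\end{bmatrix}\right)\tag{2.1}$$
is defined. Every state therefore satisfies
$$\|X\|_2<\pi,\qquad M=E^Te^XE\,e^{(1-2\beta)\widehat A}.\tag{2.2}$$
The *residual* of the state is $\|C\|_2+\|\widehat A-A\|_2$. A *solution* is a state with residual zero. It gives the geodesic from $U$ to $\widetilde U$ with initial velocity $UA+QB$.

The algorithm of [11, Section 4] runs until the residual is small. It updates
$$V_{k+1}=V_k\,\mathrm{diag}(I_p,e^{\Gamma_k}),\qquad S_k\Gamma_k+\Gamma_kS_k=C_k,\qquad S_k=\tfrac1{12}B_kB_k^T-\tfrac12I_p.\tag{2.3}$$
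The *backward iteration* chooses $\widehat A_k$ such that $\widehat A_k=A_k$. An *accelerated forward iteration* sets
$$\widehat A_{k+1}=A_k+h\,O(A_k-\widehat A_k)O^T,\qquad h\in\mathbb R,\ O\in\mathrm O(p).\tag{2.4}$$
We allow $h$ and $O$ to be $C^1$ functions of the state and to depend arbitrarily on the input. The *fixed forward iteration* has $h=0$. The *recommended iteration* of [11] has $h=2\beta-1$ and $O=e^{(2\beta-1)A_k}$.

## 3. State of the art

For the canonical metric, Zimmermann [17] proved convergence for nearby inputs. He also observed numerically that the first matrix logarithm can be undefined for distant ones. Rates of order $\delta^4$, where $\delta$ bounds the spectral norm of the iterates, were obtained in [18] and, for the backward iteration with $\beta>\frac14$, in [11].

Geometric results describe when a geodesic is minimal. They include the conjugate points of [1], the Euclidean injectivity radius $\pi$ of [19], and a spectral-norm criterion for homogeneous spaces of the unitary group [10]. They do not decide whether a geodesic can be represented by (2.1).

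For $\beta=\frac12$, a minimal geodesic of $\mathrm{St}(2p,p)$ lifts to a minimal geodesic of $\mathrm{SO}(2p)$. Every pair thus has a representation with $\|X\|_2\le\pi$. We show that this fails for typical pairs under the Euclidean metric when $p$ is large and $n$ is close to $2p$. We know of no earlier average-case lower bound for the algorithm.

Our probabilistic step is standard. Numerical ranges of random matrices are studied through their Hermitian parts in [3], and the edge of a free compression is described in [2]. The new ingredient is the deterministic inequality of the next section.

## 4. An obstruction in the numerical range

Define
$$\psi:=\frac\pi2+\frac{\pi}{4\max(1,\beta)},\qquad H(M):=\tfrac12\big(e^{-i\psi}M+e^{i\psi}M^T\big),\qquad w_\beta(M):=\lambda_{\max}(H(M)).$$
Thus $w_\beta(M)$ is the support function of the numerical range of $M$ in the direction $e^{i\psi}$.

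**Theorem 4.1.** *Let $\beta\ge1$ and let $X=\left[\begin{smallmatrix}2\beta A&-B^T\\B&0\end{smallmatrix}\right]\in\mathrm{Skew}(2p)$ satisfy $\|X\|_2\le\pi$. Then $M=E^Te^XEe^{(1-2\beta)A}$ satisfies $w_\beta(M)\le\frac45$.*

For $\beta=1$, the constant cannot be taken below $1/\sqrt2$. This value is reached by $B=0$ and $A=\frac\pi2\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

*Proof.* We express $w_\beta(M)$ through a smallest singular value, replace trigonometric functions of $X$ by polynomials, and then eliminate $B$.

*Step 1: a singular value.* Consider the Hermitian matrix
$$x:=-iX=\begin{bmatrix}2a&b^*\\b&0\end{bmatrix},$$
and set
$$\lambda:=1-\tfrac1{2\beta}\in[\tfrac12,1),\qquad z:=1-\tfrac4\pi a,\qquad y:=\tfrac{\lambda\pi}4z.$$
Since $\|2a\|_2\le\pi$, the spectrum of $z$ lies in $[-1,3]$. Moreover $M=E^Te^{ix}Ee^{-2i\lambda a}$ and $\psi=\pi-\lambda\pi/2$. Define
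$$T:=\sin(x/2)\,E\sin y-\cos(x/2)\,E\cos y .$$
With $\theta:=\frac\pi2-y=\lambda a+\frac\psi2$, we have $2iT=e^{ix/2}Ee^{-i\theta}-e^{-ix/2}Ee^{i\theta}$. Hence
$$2T^*T=I_p-e^{-i\lambda a}H(M)e^{i\lambda a}.$$
It suffices to prove $|Tv|^2\ge|v|^2/10$ for all $v\in\mathbb C^p$. For fixed $x$, the matrix $T$ is continuous in $\lambda$, and $\cos y$ is singular for only finitely many $\lambda\in[\frac12,1]$. We may thus assume that $\cos y$ is invertible. Put
$$k:=\tan y,\qquad\eta:=(\cos y)v,\qquad\xi:=k\eta,$$
so that $|v|^2=|\eta|^2+|\xi|^2$.

*Step 2: a polynomial minorant.* Apply Lemma A.1 to the coordinates of $E\xi$ and $E\eta$ in an orthonormal eigenbasis of $x$. This gives
$$|Tv|^2\ge\frac{|R|^2}{16\pi^2}-\frac{|\xi|^2}{24},\qquad R:=4xE\xi-(\pi^2-x^2)E\eta.\tag{4.1}$$
Let $P:=b^*b$ and $t:=\pi/2$, and define the following functions of $a$:
$$d:=\tfrac8\pi k-z,\qquad\gamma:=4k+2a=t(1+d),\qquad q:=\pi^2-2a\gamma,\qquad u:=q-t^2d,\qquad D:=\pi^2-2\pi a.$$
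Because the lower right block of $x$ vanishes,
$$R=\begin{bmatrix}P\eta-q\eta\\ b\gamma\eta\end{bmatrix}.$$

*Step 3: elimination of $P$.* The Schur complement of $\pi-x\succeq0$ gives $P\preceq D$. For every vector $f$, it follows that
$$\langle\eta,P\eta\rangle\ge2\operatorname{Re}\langle f,P\eta\rangle-\langle f,Df\rangle .$$
We also have $|b\gamma\eta|^2\ge t^2\langle\eta,P\eta\rangle+2t^2\operatorname{Re}\langle d\eta,P\eta\rangle$. Take $f:=u(t^2+D)^{-1}\eta$, so that $u\eta-t^2f=Df$. Then
$$\begin{aligned}|R|^2&\ge|q\eta|^2-2\operatorname{Re}\langle u\eta,P\eta\rangle+|P\eta|^2+t^2\langle\eta,P\eta\rangle\\&\ge|q\eta|^2-t^2\langle f,Df\rangle-2\operatorname{Re}\langle Df,P\eta\rangle+|P\eta|^2\\&\ge|q\eta|^2-t^2\langle f,Df\rangle-|Df|^2\\&=\big\langle\eta,\big(q^2-u^2D(t^2+D)^{-1}\big)\eta\big\rangle.\end{aligned}$$
The last expression involves only functions of $a$. Substituting
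$$q=t^2\big(3+z+(z-1)d\big),\qquad u=t^2\big(3+z+(z-2)d\big),\qquad D=t^2(2+2z)$$
gives $|R|^2\ge t^4\langle\eta,\varphi\eta\rangle$, where
$$\varphi=3+\frac{z^2+2(3+z)(1+3z)d+(5z^2-4z-5)d^2}{3+2z}.\tag{4.2}$$
By Lemma A.2, $\varphi\succeq\frac{13}5+\frac35(\frac8\pi k)^2$. Therefore (4.1) yields
$$|Tv|^2\ge\frac{13\pi^2}{1280}|\eta|^2+\Big(\frac3{20}-\frac1{24}\Big)|\xi|^2\ge\frac{|v|^2}{10}.\qquad\square$$

The theorem extends to states with a nonzero residual and, with a loss, to $\beta<1$.

**Corollary 4.2.** *For every $\beta>0$, every state satisfies*
$$3\|C\|_2+|2\beta-1|\,\|\widehat A-A\|_2\ \ge\ \arccos\tfrac45-\frac{\pi(1-\beta)_+}{2\beta}-\arccos w_\beta(M).$$

*Proof.* Let $\vartheta:=\pi/(\pi+\|C\|_2)$ and $X':=\vartheta(X-\mathrm{diag}(0,C))$. Then $\|X'\|_2\le\pi$ and $\|X'-X\|_2\le2\|C\|_2$. Let $\lambda':=1-1/(2\max(1,\beta))$ and $A':=2\beta\lambda'\vartheta A$. Theorem 4.1, with parameter $\max(1,\beta)$, applies to $M':=E^Te^{X'}Ee^{-A'}$. Since $\|2\beta A\|_2\le\pi$,
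$$\|(2\beta-1)\widehat A-A'\|_2\le|2\beta-1|\,\|\widehat A-A\|_2+\frac{\pi(1-\beta)_+}{2\beta}+\|C\|_2.$$

Let $v\in\mathbb C^p$ be a unit vector. By (2.2), $\arccos(v^*H(M)v)$ is the spherical distance between $e^{i\psi}Ev$ and $e^XEe^{(1-2\beta)\widehat A}v$. The exponential is $1$-Lipschitz on skew-symmetric matrices for the spectral norm. Interpolating both exponents linearly therefore moves the second point along a spherical path of length at most $\|X'-X\|_2+\|(2\beta-1)\widehat A-A'\|_2$. At the end of this path, the distance is at least $\arccos\frac45$. Choose $v$ to be a top eigenvector of $H(M)$. $\square$

**Remark 4.3.** Only (2.2) was used. The bound covers every initialisation and every update of $V$ and $\widehat A$, including pseudo-backward and Newton updates. It does not cover methods that subdivide the problem or use another branch of the matrix logarithm.

## 5. The probabilistic radius for nearly square shapes

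By homogeneity, take $U=I_{n\times p}$ and $\widetilde U=WU$ with $W\in\mathrm{SO}(n)$ random.

**Theorem 5.1.** *Let $\beta>0$ and $\alpha\in(0,\frac12]$ satisfy*
$$\arcsin(1-\alpha)+\frac{\pi(1-\beta)_+}{2\beta}<\arcsin\tfrac35.\tag{5.1}$$
*Let $p\to\infty$ with $n\ge2p$ and $p/n\to\alpha$, and let $\widetilde U$ be uniform on $\mathrm{St}(n,p)$. There are $\varepsilon,\kappa>0$ such that, for large $p$, every state has residual at least $\varepsilon$ with probability at least $1-e^{-\kappa p^2}$.*

*Condition (5.1) holds if $\beta\ge1$ and $\alpha>\frac25$, and also if $\beta\ge0.93$ and $\alpha=\frac12$.*

For $\beta=1$, the order $p^2$ of the exponent is optimal by Corollary 6.5.

The benchmark of [11, Section 6.2] controls the distance by *Gaussian sampling*. One takes $W=e^K$, where $K\in\mathrm{Skew}(n)$ has independent $\mathcal N(0,\rho^2/(4n))$ entries above the diagonal. Let $m_j:=2J_1(j\rho)/(j\rho)$, where $J_1$ is the Bessel function.

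**Theorem 5.2.** *Let $\beta=1$, $n=2p$ and $\rho>0$. Under Gaussian sampling, $\|U-\widetilde U\|_F/(2\sqrt p)$ converges in probability to $r(\rho):=\sqrt{(1-m_1)/2}$ as $p\to\infty$. If $r(\rho)\ge0.64$, the conclusion of Theorem 5.1 holds.*

Both theorems rest on the following lemma.

**Lemma 5.3.** *Let the law of $W\in\mathrm{SO}(n)$ be invariant under conjugation by $\mathrm O(n)$. Suppose that its empirical spectral measure converges in probability to the law of $e^{i\tau}$, for a real random variable $\tau$. Put*
$$G(\zeta):=\mathbb E\,\frac1{\zeta-\cos(\tau-\psi)},\qquad\zeta>1.$$
*Let $p/n\to\alpha\in(0,1)$ and $c\in(0,1)$. Assume that $G(\zeta)\to\infty$ as $\zeta\downarrow1$, and that*
$$(\zeta-c)\,G(\zeta)>1-\alpha\quad\text{for all }\zeta>1.\tag{5.2}$$
*Then there is $c'>c$ such that $F(W):=\frac1p\operatorname{Tr}(H(M)-c')_+$ satisfies $\lim\mathbb EF(W)>0$.*

*Proof.* The matrix $H(M)$ is the leading $p\times p$ block of $\frac12(e^{-i\psi}W+e^{i\psi}W^T)$. Real matrices conjugated by a Haar orthogonal matrix are asymptotically free from deterministic ones [4]. The mean spectral measure of $H(M)$ thus converges to the free compression $\mu$ of the law of $\cos(\tau-\psi)$.

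Compression by a free projection of trace $\alpha$ multiplies the $j$th free cumulant by $\alpha^{j-1}$ [13, Lecture 14]. In terms of the Cauchy transform $G_\mu$, this means that for large $\zeta$,
$$G_\mu(\phi(\zeta))=\frac{G(\zeta)}\alpha,\qquad\phi(\zeta):=\zeta-\frac{1-\alpha}{G(\zeta)}.$$
Suppose that $\mu$ is supported in $[-1,c]$. By (5.2), $\phi(\zeta)>c$ for all $\zeta>1$, so the identity extends analytically to $(1,\infty)$. It gives $G(\zeta)/\alpha\le1/(\phi(\zeta)-c)$. As $\zeta\downarrow1$, the left side diverges while the right side tends to $1/(1-c)$. This contradiction shows that $\mu((c',1])>0$ for some $c'>c$. $\square$

By the Hoffman–Wielandt inequality, $F$ is $p^{-1/2}$-Lipschitz for the Frobenius norm. Moreover, $F(W)>0$ implies $w_\beta(M)>c'$.

*Proof of Theorem 5.1.* Take $W$ Haar distributed. Then $\tau$ is uniform and $G(\zeta)=(\zeta^2-1)^{-1/2}$. The identity
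$$(\zeta-c)^2-(1-c^2)(\zeta^2-1)=(1-c\zeta)^2$$
gives $(\zeta-c)G(\zeta)\ge\sqrt{1-c^2}$. Define $c$ by $\arccos c=\arccos\frac45-\pi(1-\beta)_+/(2\beta)$. Then (5.1) says that $\sqrt{1-c^2}>1-\alpha$, so Lemma 5.3 applies.

An $L$-Lipschitz function on $\mathrm{SO}(n)$ falls $t$ below its mean with probability at most $\exp(-(n-2)t^2/(24L^2))$ [12, Theorem 5.17]. Hence $\mathbb P(F=0)\le e^{-\kappa p^2}$ for large $p$. When $F>0$, the right side in Corollary 4.2 is at least $\arccos c-\arccos c'>0$.

For the last assertion, note that $\arcsin\frac35-\frac\pi6>0.119>0.07\pi/1.86$. $\square$

*Proof of Theorem 5.2.* By the semicircle law, $\tau$ is semicircular on $[-\rho,\rho]$, so $\mathbb E\cos j\tau=m_j$. Conjugation invariance gives $\mathbb E\operatorname{Tr}M/p=\mathbb E\operatorname{Tr}W/n\to m_1$.

Both $\operatorname{Tr}M/p$ and $F$ are $\rho/\sqrt{2np}$-Lipschitz functions of the standard Gaussian variables that define $K$. Gaussian concentration and the identity $\|U-\widetilde U\|_F^2=2p-2\operatorname{Tr}M$ give the first claim.

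If $r(\rho)\ge0.64$, Lemma B.1 verifies the hypotheses of Lemma 5.3 with $\alpha=\frac12$ and $c=\frac45$. Gaussian concentration gives $\mathbb P(F=0)\le e^{-\kappa p^2}$, and Corollary 4.2 concludes. $\square$

## 6. The exact radius for tall matrices

In this section $\beta=1$. For $\delta\in(0,\sqrt6)$, define
$$\nu:=\frac{1-\delta\cot\delta}2=\sum_{j\ge1}\frac{\delta^2}{j^2\pi^2-\delta^2},\qquad s:=1-\frac{\delta^2}6,$$
$$g:=(1+\nu)s=1-\sum_{j\ge1}\Big(\frac16-\frac1{j^2\pi^2}\Big)\frac{\delta^4}{j^2\pi^2-\delta^2}.$$
The function $\nu$ is increasing and satisfies $\nu\ge\delta^2/6$, while $g$ decreases from $1$ to $0$. Each equation in the following table therefore has a unique root $\delta_*\in(0,\sqrt6)$.

| Iteration | Equation for $\delta_*$ | $\delta_*\approx$ | Radius $\sin(\delta_*/2)\approx$ |
|---|---|---|---|
| Recommended | $g=\nu$ | 1.846 | 0.797 |
| Fixed forward | $g=2\nu-1$ | 1.924 | 0.820 |
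| Best iteration (2.4) | $\nu=1$ | 2.029 | 0.849 |
| Backward | $g=\frac12$ | 2.155 | 0.881 |

For $\|M\|_2<1$, take $N=(I-M^TM)^{1/2}$. Any other choice of $Q$ only conjugates the iteration. We initialise with Halmos's dilation [8]:
$$V_0=\begin{bmatrix}M&-(I-MM^T)^{1/2}\\(I-M^TM)^{1/2}&M^T\end{bmatrix}\in\mathrm{SO}(2p),\qquad\widehat A_0=0.\tag{6.1}$$
We use coordinates $(\widehat A,\Gamma)$, where $V=V_0\,\mathrm{diag}(I_p,e^\Gamma)$. The backward iteration uses the branch of $\widehat A=A$ near $\widehat A=0$. A solution is called *unstable* if the Jacobian of the iteration has an eigenvalue of modulus greater than $1$ there.

**Theorem 6.1.** *Let $\beta=1$, and fix $p\ge2$ and $\delta\in(0,\sqrt6)$. Let $\widetilde U$ be uniform, conditioned on $\|U-\widetilde U\|_F=2\sqrt p\,\sin(\delta/2)$. With probability tending to $1$ as $n\to\infty$, there is exactly one solution, it gives the Riemannian logarithm, and the following holds for each row of the table.*

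1. *If $\delta<\delta_*$, the iteration started from (6.1) converges linearly to the solution.*
2. *If $\delta>\delta_*$, the solution is unstable.*

*In the third row, part 1 holds for $O=I_p$ and a suitable $h=h(\delta)$, and part 2 holds for all $h$ and $O$ simultaneously.*

### 6.1. Linearization at isoclinic pairs

Suppose that $M=\cos\delta\,I_p$. Then (6.1) is a solution, with $X=X_0:=\delta\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$. Absil and Mataigne [1] found conjugate points along such geodesics. The root of $\nu=1$ is their conjugate time for the canonical metric.

**Proposition 6.2.** *Let $p\ge2$ and $M=\cos\delta\,I_p$. The spectral radius of the Jacobian at the solution has the following properties.*

1. *For the backward iteration, it equals $1/g-1$.*
2. *For every iteration (2.4), it is at least $1-(1-\nu)/g$. If $\nu<1$, equality holds for $O=I_p$ and some $h$.*
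3. *Suppose that $O=I_p$ and $\ell:=(1+h)/2\in(0,1]$ at the solution. It is less than $1$ if $\ell(1-g)<1-\nu$, and greater than $1$ if $\ell(1-g)>1-\nu$.*

*Proof.* The derivative of $X$ in the direction $\mathrm{diag}(\widehat A,\Gamma)$ is obtained by applying $\frac{\mathrm{ad}}2+\frac{\mathrm{ad}}2\coth\frac{\mathrm{ad}}2$, where $\mathrm{ad}=[X_0,\cdot\,]$. The first term contributes only off-diagonal blocks. For $Z\in\mathrm{Skew}(p)$, the second term acts as $1$ on $\mathrm{diag}(Z,Z)$ and as $\delta\cot\delta$ on $\mathrm{diag}(Z,-Z)$. To first order,
$$2(A-\widehat A)=-(1+\nu)\widehat A+\nu\Gamma,\qquad C=\nu\widehat A+(1-\nu)\Gamma,\tag{6.2}$$
and (2.3) replaces $\Gamma$ by $\Gamma-C/s$.

For the backward iteration, (6.2) gives $C=\Gamma/(1+\nu)$. The multiplier is $z_b:=1-1/g<0$, which proves part 1.

For (2.4), let $\mathcal L(Z):=\frac12(Z+hOZO^T)$. The Jacobian is
$$\mathcal J=\begin{bmatrix}1-(1+\nu)\mathcal L&\nu\mathcal L\\-\nu/s&z_c\end{bmatrix},\qquad z_c:=1-\frac{1-\nu}s=z_b+\frac{\nu^2}g.$$
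Its lower blocks are scalar, so
$$\det(z-\mathcal J)=\det\big[(z-1)(z-z_c)+(1+\nu)(z-z_b)\mathcal L\big].\tag{6.3}$$
At $z=z_b$, the right side is $(\nu/g)^{p(p-1)}$ for every $\mathcal L$. In the language of control theory, $z_b$ is a zero that feedback cannot move. Since $\mathcal J$ has $p(p-1)$ eigenvalues, one of them lies at distance at least $\nu/g$ from $z_b$. Its modulus is at least $\nu/g+z_b=1-(1-\nu)/g$.

For scalar $\mathcal L=\ell$, the bracket $\chi(z)$ in (6.3) ranges over all real monic quadratics with $\chi(z_b)=\nu^2/g^2$. One of them is $(z-z_b-\nu/g)^2$. If $\nu<1$, its root is positive because $g\ge1-\nu^2$. This proves part 2.

For part 3, compute
$$\chi(1)=\frac\ell s>0,\qquad\chi(0)=1+\frac{\ell(1-g)-(1-\nu)}s.$$
If $\chi(0)>1$, some root has modulus greater than $1$. If $\chi(0)<1$, then $\nu<1$. The value $\chi(-1)$ is affine in $\ell$. At $\ell=0$ and $\ell=1$ it equals
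$$4-\frac{2(1-\nu)}s\qquad\text{and}\qquad\frac{1-2(1-\nu)(1-s)}s,$$
respectively, and both are positive because $1-s\le\nu<1$. The conditions $\chi(\pm1)>0$ and $\chi(0)<1$ place both roots in the open unit disc. $\square$

At these pairs, the backward factor is $\delta^4/60+\mathcal O(\delta^6)$, while no iteration (2.4) does better than $\delta^2/6+\mathcal O(\delta^4)$.

### 6.2. Nearby pairs

**Lemma 6.3.** *For $\beta=1$, a solution gives the unique minimal geodesic from $U$ to $\widetilde U$.*

*Proof.* We use the classical sufficiency argument based on Wirtinger's inequality. The geodesic $Y(t)=[U\ Q]e^{tX}Ee^{-tA}$ satisfies $\ddot Y=-Y\Lambda$ with $\Lambda=\dot Y^T\dot Y$ [7]. Also $\|\Lambda\|_2=\|A^TA+B^TB\|_2\le\|X\|_2^2<\pi^2$.

Let $Y+Z$ be another curve in $\mathrm{St}(n,p)$ with the same endpoints. Integration by parts and the identity $Y^TZ+Z^TY=-Z^TZ$ give
$$\int_0^1\big(\|\dot Y+\dot Z\|_F^2-\|\dot Y\|_F^2\big)dt=\int_0^1\big(\|\dot Z\|_F^2-\operatorname{Tr}(Z\Lambda Z^T)\big)dt.$$
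By Wirtinger's inequality, this is positive unless $Z=0$. $\square$

**Lemma 6.4.** *Fix $\delta$ and one of the following iterations: backward, recommended, or (2.4) with $O=I_p$ and constant $h$. Suppose that its spectral radius in Proposition 6.2 is less than $1$. There is $\varepsilon>0$, independent of $n$ and $p$, such that it converges linearly from (6.1) to a solution whenever $\|M-\cos\delta\,I_p\|_2<\varepsilon$.*

*Proof.* One step is a map of $(M,\widehat A,\Gamma)$ built from products, transposes, block extractions and exponentials, together with the following operations:

- square roots and logarithms near fixed normal matrices, given by Cauchy integrals over contours that depend only on $\delta$;
- a Sylvester solve with coefficient near $-\frac s2I_p$, given by a Neumann series.

On a spectral-norm ball around $(\cos\delta\,I_p,0,0)$, its first two derivatives are therefore bounded. Both the radius and the bounds are independent of $p$. The same holds for the inner equation of the backward iteration, by (6.2) and the contraction principle.

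At the centre, the derivative in the state variables is $J\otimes\mathrm{id}$, for a fixed matrix $J$ of size at most $2$. Choose $\vartheta<1$ greater than the spectral radius of $J$. The norm $\sum_{j\ge0}\vartheta^{-j}\|(J^j\otimes\mathrm{id})\,\cdot\,\|$ is equivalent to the spectral norm, uniformly in $p$. For small $\varepsilon$, the step is a contraction of a small ball around $(0,0)$ into itself in this norm.

At the fixed point, the Sylvester step vanishes, so $C=0$. For a forward iteration, $\mathcal L$ is close to a scalar $\ell$, which is nonzero because $\chi(1)\ne0$. Hence $A=\widehat A$. $\square$

*Proof of Theorem 6.1.* For uniform $\widetilde U$, the matrix $M$ has density proportional to $\det(I-M^TM)^{(n-2p-1)/2}$ on $\{\|M\|_2<1\}$ [6, Chapter 7]. We condition on $\operatorname{Tr}M=p\cos\delta$. On this hyperplane, the inequality of arithmetic and geometric means gives
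$$\det(I-M^TM)\le\big(\sin^2\delta-\|M-\cos\delta\,I_p\|_F^2/p\big)^p,$$
with equality at $M=\cos\delta\,I_p$. Laplace's method shows that $M\to\cos\delta\,I_p$ in probability.

The linear system (6.2) is invertible. By the implicit function theorem, each $M$ near $\cos\delta\,I_p$ has a solution that depends continuously on $M$. By Lemma 6.3, it gives the logarithm. It is the only solution, since the geodesic determines $A$ and $B$, and hence $V$.

The recommended and fixed forward iterations have $\ell=1$ and $\ell=\frac12$. Part 1 now follows from Proposition 6.2 and Lemma 6.4. Part 2 follows from Proposition 6.2 and the continuity of eigenvalues, except for the uniformity in $(h,O)$.

To prove this uniformity, let $\nu>1$. Suppose that $M_j\to\cos\delta\,I_p$ and that the parameters $(h_j,O_j)$ give Jacobians $\mathcal J_j$ of spectral radius at most $1$. Pass to a subsequence along which $O_j$ converges. If $h_j$ has a bounded subsequence, a limit contradicts part 2 of Proposition 6.2. Otherwise $\mathcal J_j/h_j$ converges to a block triangular operator of spectral radius $(1+\nu)/2$, which is again a contradiction. $\square$

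**Corollary 6.5.** *Let $\beta=1$ and let $\widetilde U$ be uniform. There are absolute constants $\kappa,\alpha_0>0$ such that the recommended iteration, started from (6.1), converges to the logarithm with probability*

- *at least $e^{-\kappa np}$ for all $n\ge2p$;*
- *at least $1-2e^{-\alpha_0n/2}$ if $p\le\alpha_0n$.*

*Proof.* Lemma 6.4 with $\delta=\pi/2$ gives convergence when $\|M\|_2<\varepsilon$. A volume argument covers $\mathrm{St}(n,p)$ by at most $(1+2/\varepsilon)^{np}$ spectral balls of radius $\varepsilon$ centred on it. All such balls have the same measure. A ball centred at a frame orthogonal to $U$ proves the first claim.

For the second, write $\widetilde U=Z(Z^TZ)^{-1/2}$ with $Z$ an $n\times p$ standard Gaussian matrix. By [5, Theorem II.13], the bounds
$$\|U^TZ\|_2\le3\sqrt{\alpha_0n}\qquad\text{and}\qquad\sigma_{\min}(Z)\ge(1-2\sqrt{\alpha_0})\sqrt n$$
each fail with probability at most $e^{-\alpha_0n/2}$. For small $\alpha_0$, they imply $\|M\|_2<\varepsilon$. $\square$

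## 7. Conclusion

For the Euclidean metric in high dimension, the algebraic algorithm with the initialisation (6.1) solves typical pairs when $n/p$ is large. When $n/p$ tends to a limit in $[2,5/2)$, typical pairs have no solution, so neither initialisation nor acceleration can help. Reaching them requires changing the representation (2.1) or subdividing the problem.

The exact critical ratio $n/p$ and the optimal constant in Theorem 4.1 remain open. So does the behaviour of typical pairs on $\mathrm{St}(2p,p)$ for $\frac12<\beta<0.93$.

## Appendix A. Intermediate results for Section 4

**Lemma A.1.** *For $x\in[-\pi,\pi]$ and $\xi,\eta\in\mathbb C$,*
$$\big|\xi\sin\tfrac x2-\eta\cos\tfrac x2\big|^2\ge\frac{|4x\xi-(\pi^2-x^2)\eta|^2}{16\pi^2}-\frac{|\xi|^2}{24}.$$

*Proof.* By continuity, assume $|x|<\pi$. Let $Z:=\pi^2-x^2$ and $m:=Z/\cos\frac x2$. The product formula for the cosine shows that $m^2$ is a power series in $x^2$ with nonnegative coefficients, and hence is convex in $x^2$. Its endpoint values are $\pi^4$ and $16\pi^2$. Thus
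$$m^2\le16\pi^2-(16-\pi^2)Z\le16\pi^2-6Z.$$
The partial fraction expansion of the tangent gives $\tan\frac x2=4x/Z+\varrho x$, where
$$0<\varrho=\sum_{j\ge1}\frac4{(2j+1)^2\pi^2-x^2}\le\frac1{\pi^2}\sum_{j\ge1}\frac1{j(j+1)}=\frac1{\pi^2}.$$
With $T:=\xi\sin\frac x2-\eta\cos\frac x2$, we get $4x\xi-Z\eta=mT-\varrho xZ\xi$. By the Cauchy–Schwarz inequality,
$$|4x\xi-Z\eta|^2\le(m^2+6Z)\Big(|T|^2+\frac{\varrho^2x^2Z}6|\xi|^2\Big).$$
The bound $x^2Z\le\pi^4/4$ finishes the proof. $\square$

**Lemma A.2.** *Let $z\in[-1,3]$, $\lambda\in[\frac12,1]$ and $y=\lambda\pi z/4$, with $\cos y\ne0$. Let $d=\frac8\pi\tan y-z$. Then $\varphi$ in (4.2) satisfies $\varphi\ge\frac{13}5+\frac35(z+d)^2$.*

*Proof.* After multiplication by $5(3+2z)$, the claim reads $f:=f_0+f_1d+f_2d^2\ge0$, where
$$f_0=2(1-z)(3z^2+5z+3),\qquad f_1=18z^2+82z+30,\qquad f_2=25z^2-26z-34.$$

*Case 1: $z=-s$ with $0\le s\le\frac12$.* The Taylor coefficients of the tangent are nonnegative, and $\frac8\pi\tan\frac\pi8<1.055$. Hence $0\le-d\le s+0.44s^3$. Since $f_2<0$, it suffices to check the two endpoints. At $d=0$, $f=f_0>0$. At the other endpoint,
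$$\begin{aligned}f&=6-34s+44s^2+14s^3+25s^4+0.44s^3\big(-30+14s+34s^2+(50+0.44f_2)s^3\big)\\&\ge6-34s+44s^2+0.8s^3+31s^4+14s^5=:\Pi(s).\end{aligned}$$
We have $\Pi(\frac13)>0.025$, $|\Pi'(\frac13)|<1.06$ and $\Pi''\ge88$. Therefore $\Pi\ge0.025-1.06^2/176>0$.

*Case 2: $z=-s$ with $\frac12\le s\le1$.* Here $f_0\ge\frac{11}4$ and $0\le-d\le\frac8\pi\tan\frac{\pi s}4-s\le1.55s$.

If $s\le0.6$, then $|d|\le0.7$, $f_1\le-6.5$ and $f_2\ge-14.75$. Thus $f\ge2.75+6.5|d|-14.75d^2>0$.

If $s\ge0.6$, then $f_1\le-12.7$ and $f_2\ge-9.4$. Either $f_2\ge0$, or $s<0.76$ and $|d|<1.2$. In both situations $f_1d+f_2d^2\ge0$.

*Case 3: $z\ge0$ and $y<\frac\pi2$.* From $\tan y\ge y+y^3/3$ we get $d\ge d_0:=z^3/20$. The polynomial
$$\Pi_0:=f_0+(12z^2+82z+30)\,d_0$$
is positive. This is clear for $z\le1$, and for $z=1+s$ it equals $6.2+1.9s+13.1s^2+17.9s^3+7.1s^4+0.6s^5$. If $z\ge1.8$, then $f_2>0$ and $f\ge\Pi_0$.

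Now let $z\le1.8$. The partial fraction expansion gives the Becker–Stark bound $\tan y\le\pi^2y/(\pi^2-4y^2)$, and hence
$$d\le d_1:=\frac{z(4+z^2)}{4-z^2}.$$
Put $f_3:=(1.8-z)(25z+19)\in[0,41]$, so that $f_2=0.2-f_3$. It suffices to check the concave function $f_0+f_1d-f_3d^2$ at $d_0$ and $d_1$. At $d_0$ it is at least $\Pi_0$, since $f_3d_0\le6z^2$. At $d_1$,
$$f_3d_1=\frac{1.8-z}{2-z}\cdot\frac{25z+19}{2+z}\cdot z(4+z^2)\le15.3\,z(4+z^2)\le f_1-30.$$
The function is therefore at least $f_0+30d_1\ge f_0+30z>0$ there.

*Case 4: $y>\frac\pi2$.* Then $z=2+s$ with $0<s\le1$, and $\tan y\le-\cot\frac{\pi s}4\le-1/s$. Hence $-d\ge2+s+2.5/s>5$. Since $f_2=14+74s+25s^2$ and $f_1=266+154s+18s^2$,
$$f_2|d|-f_1\ge\frac{35}s-53+70s>45.$$
As $f_0\ge-180$, we obtain $f>-180+5\cdot45>0$. $\square$

## Appendix B. An intermediate result for Section 5

**Lemma B.1.** *Let $\tau$ be semicircular on $[-\rho,\rho]$, and let $\psi=3\pi/4$. If $r(\rho)\ge0.64$, then $G(\zeta)\to\infty$ as $\zeta\downarrow1$, and $(\zeta-\frac45)G(\zeta)>\frac12$ for all $\zeta>1$.*

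*Proof.* The hypothesis says that $m_1\le0.1808$. The function $m_1=\mathbb E\cos\tau$ decreases for $\rho\in[0,\pi]$, and
$$m_1\ge1-\frac{\rho^2}8+\frac{\rho^4}{192}-\frac{\rho^6}{9216}.$$
The right side exceeds $0.183$ at $\rho=3.1$. Hence $\rho>3.1$. In particular, $\tau$ has positive density at $\psi$, which gives the divergence of $G$.

For $t>1$, we have $J_1(t)^2\le2/(\pi\sqrt{t^2-1})$ [16, §13.74]. It follows that $|m_j|\le0.3\,j^{-3/2}$ for $j\ge3$. Write $\zeta=(\sigma+1/\sigma)/2$ with $0<\sigma<1$. The Poisson kernel gives
$$G(\zeta)=\frac{2\sigma}{1-\sigma^2}\Big(1+2\sum_{j\ge1}\sigma^jm_j\cos\frac{3\pi j}4\Big).$$
The terms $j=2$ and $j=6$ vanish. The bracket is thus at least
$$L(\sigma):=1-0.256\sigma-0.082\sigma^3-0.075\sigma^4-0.038\sigma^5-\frac{0.033\sigma^7}{1-\sigma}.$$
This function is decreasing and concave, with $L(0.5)>0.855$, $L(0.6)>0.813$ and $L(0.8)>0.675$. With $t:=\sigma-\frac12$,
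$$(\zeta-\tfrac45)G(\zeta)\ge\Big(0.6+\frac{1.6t^2}{1-\sigma^2}\Big)L(\sigma).$$
We distinguish four ranges, and bound $L$ below by its chords in the middle two.

- For $\sigma\le0.5$, the right side is at least $0.513$.
- For $0.5\le\sigma\le0.6$, it is at least $0.6(0.855-0.42t)+1.6t^2>0.503$.
- For $0.6\le\sigma\le0.8$, it is at least $0.6(0.882-0.69t)+1.6875t^2>0.503$.
- For $\sigma\ge0.8$, the monotonicity of $G$ gives $G(\zeta)\ge\frac{1.6}{0.36}L(0.8)>3$, and $\zeta-\frac45>\frac15$. $\square$
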